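# The Worst-Case Price of a Single Score: Logarithmic for Two Classes, Polynomial for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal classifiers for all cost-sensitive metrics can be read off from one function, the vector of class probabilities. This suggests learning a single score and retuning it for each metric. We ask how much regret this loses, compared with training a minimax-optimal classifier separately for each metric, in the worst case over statistical models. For $N$ cost-sensitive metrics, the loss is a factor $\Theta(\log N)$ with two classes and $\Theta(N)$ with any fixed number $K\ge3$ of classes.

Our main result gives the dependence on the sample size. For every model and fixed $K$, one class probability estimate, computed from $O(n\log n)$ samples, serves all cost matrices at once: if a matrix can be learned separately from $n$ samples with regret $\varepsilon\ge1/n$, then the estimate has regret $O(\varepsilon+(\varepsilon/n)^{1/3})$ for it. For $K\ge3$ and $1/n\le\varepsilon\le n^{-1/2}$, the cube-root term is necessary up to logarithmic factors. In particular, regret $1/n$ can become $n^{-2/3}$. This lower bound uses well-specified finite models that depend on $n$, and it holds for scores of any fixed dimension with linear decision rules tuned by an oracle. With two classes, the loss is at most a factor $O(\log n)$ for regrets of at least $1/n$, and a factor of order $\log n/\log\log n$ can be unavoidable.

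## 1 Introduction

When classes are imbalanced, accuracy says little about a classifier, and the appropriate metric is often unknown at training time. The usual response has two steps: fit a score, and later choose a threshold to suit the metric. Singh and Khim (2022) justified this at the population level for binary labels. They showed, with no distributional assumptions, that stochastic thresholds of the regression function suffice for every monotone function of the confusion matrix. They also pointed to the ease of retuning between metrics as an advantage of the approach, and asked for an extension to more classes.

The population result does not say whether one *learned* score can be optimal for many metrics. The metrics in a given problem can have very different minimax rates, and a learner that knows its metric can ignore everything except one decision boundary. Classifiers trained separately in this way may contradict each other, whereas classifiers derived from one score cannot. General methods for removing such contradictions add an error of order $n^{-1/2}$ or more, which erases any faster rate.

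We study the cost of using one score in an arbitrary statistical model. For two classes (Section 4), the cost is logarithmic, and it cannot be reduced to a constant.

Our main contribution (Section 5) shows that the situation changes with a third class. For $1/n\le\varepsilon\le n^{-1/2}$, a regret of $\varepsilon$ under separate training becomes
$$(\varepsilon/n)^{1/3}$$
in the worst case, up to logarithmic factors. The upper bound comes from a procedure that merges any classifiers with known regret bounds into one class probability estimate. The lower bound shows that no score of fixed dimension, followed by linear decision rules, does better. The true class probabilities form a perfect score in these models, so the obstruction is statistical.

The table lists the worst-case expected regret of the best single score, where $\varepsilon$ is the regret under separate training.

| Requirement | Two classes | Fixed $K\ge3$ |
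|---|---|---|
| $N$ cost matrices, each at its own rate | $\Theta(\varepsilon\log N)$ | $\Theta(\varepsilon N)$ |
| All cost matrices, each at its own rate $\varepsilon\in[1/n,n^{-1/2}]$ | $O(\varepsilon\log n)$ | $(\varepsilon/n)^{1/3}$, up to logarithms |
| All cost matrices, at the rate $\varepsilon=n^{-\beta}$ of the hardest, $\beta\in(1/2,1]$ | $\Theta\big(\varepsilon\frac{\log n}{\log\log n}\big)$ | $O(\varepsilon\log n)$ |

The lower bounds in the first row require $\varepsilon$ to be small in terms of $N$ and $n$. In the last two rows, the score may use $O(n\log n)$ samples.

## 2 Related Work

### 2.1 Plug-in Classification Beyond Accuracy

Koyejo et al. (2014) and Narasimhan et al. (2014) proved consistency of thresholded regression estimates for broad families of binary metrics. Narasimhan et al. (2015) treated the multiclass case. Singh and Khim (2022) removed the continuity assumptions from the binary characterization and bounded regret by the uniform error of the regression estimate.

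Plug-in rules attain fast minimax rates in particular smoothness and margin models, both for accuracy (Audibert and Tsybakov, 2007) and for the $F$-score (Chzhen, 2019). Hu et al. (2022) show that, in well-specified contextual optimization, plugging in can be faster than direct empirical optimization. These results concern specific models and estimators. We compare the best score with the best metric-specific learners in every model.

### 2.2 One Predictor for Many Losses

The closest work is on omniprediction (Gopalan et al., 2022), which seeks one predictor that competes with a hypothesis class under many losses. Okoroafor et al. (2025) and Gibbs and Tibshirani (2025) obtain nearly optimal sample complexities for binary labels. The latter also give an algorithm that combines predictors trained for different thresholds. Related guarantees appear in decision calibration (Zhao et al., 2021) and U-calibration (Kleinberg et al., 2023). These works do not assume that the competitors are nearly Bayes-optimal, and their guarantees for general decision problems have error terms of order $n^{-1/2}$ or larger. We use near-optimality to go below that order.

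Langford and Zadrozny (2005) convert cost-sensitive binary classifiers into a probability estimate. They control its squared error, which corresponds to an average over thresholds, whereas we control each threshold separately. Charging regret along the paths of a tree, as in Theorem 3, is a familiar device in learning reductions (Beygelzimer et al., 2009).

Our multiclass procedure uses three known tools: barycentric spanners (Awerbuch and Kleinberg, 2008), the idea of bounding total sensitivity (Langberg and Schulman, 2010), and exponential weights with a separate learning rate for each expert (as in Bubeck et al., 2017). We prove the forms we need.

## 3 Setup and Notation

Samples $(X_i,Y_i)$ are drawn independently from a distribution $P$ on $\mathcal X\times[K]$. The regression function $\eta(x)$ is the conditional law of $Y$ given $X=x$, a point of the probability simplex $\mathcal S_K$. The letter $C$ denotes absolute constants.

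A *cost matrix* is any $A\in[0,1]^{K\times K}$. Its row $A_a$ lists the costs of predicting $a$. For $z\in\mathbb R_+^K$ and a classifier $h$, put
$$\psi_A(a,z)=\langle A_a,z\rangle-\min_b\langle A_b,z\rangle,\qquad \operatorname{Reg}_A(h)=\mathbb E\,\psi_A(h(X),\eta(X)).$$
Thus $\operatorname{Reg}_A(h)$ is the excess cost of $h$ over the Bayes classifier. Changing each entry of $A$ by at most $\delta$ changes it by at most $2\delta$.

For two classes we use labels $\{0,1\}$ and write $\eta(x)=P(Y=1\mid X=x)$. We index metrics by $t\in[0,1]$, where a false positive costs $t$ and a false negative costs $1-t$. Then $\psi_t(1,z)=(t-z)_+$ and $\psi_t(0,z)=(z-t)_+$, so $\operatorname{Reg}_t(h)$ is $1$-Lipschitz in $t$.

**Definition 1 (Minimax Regret).** A *model* is any nonempty set $\mathcal P$ of distributions. The minimax regret for $A$ is
$$\varepsilon_n(A)=\inf_{\hat h}\sup_{P\in\mathcal P}\mathbb E\operatorname{Reg}_A(\hat h),$$
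where the infimum is over possibly randomized learners that know $A$ and use $n$ samples. We write $\bar\varepsilon_n(A)=\varepsilon_n(A)+1/n$.

Regret is linear in the prediction probabilities, so allowing stochastic classifiers does not change $\varepsilon_n(A)$.

**Definition 2 (Scores and Heads).** A *score* is a function $s:\mathcal X\to\mathbb R^k$.

- For two classes and $k=1$, a *stochastic threshold* of $s$ predicts $1$ with probability $1\{s(x)>\theta\}+p\,1\{s(x)=\theta\}$, for some $\theta\in\mathbb R$ and $p\in[0,1]$.
- A *linear head* is given by affine functions $\phi_1,\dots,\phi_K$ on $\mathbb R^k$ and predicts a label minimizing $\phi_a(s(x))$. Ties may be broken at random, with probabilities that depend only on the set of minimizers.
- If $s$ takes values in $\mathcal S_K$, the *plug-in rule* $\pi_A(s)$ predicts the smallest label minimizing $\langle A_a,s(x)\rangle$. It is a linear head.

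Some restriction on heads is needed for the question to have content, since one real number can encode the outputs of any finite list of classifiers. Our upper bounds use only deterministic thresholds and plug-in rules that are fixed in advance. Our lower bounds allow an oracle that knows $P$ to choose the stochastic threshold or linear head.

## 4 A Single Score for Two Classes

All results in this section are proven in Appendix B.

### 4.1 Matching Each Metric at Its Own Rate

Binary metrics are linearly ordered. We can therefore treat the classifier for $t$ as an answer to the question "is $\eta(x)>t$?" and run a binary search, consulting the most reliable classifiers first.

**Theorem 3.**

*(a) Fix distinct $t_1,\dots,t_N\in[0,1]$ and numbers $\varepsilon_j>0$. Let $h_1,\dots,h_N$ be possibly random classifiers with $\mathbb E\operatorname{Reg}_{t_j}(h_j)\le\varepsilon_j$. Without further data, they can be combined into a real score $s$ with*
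$$\mathbb E\operatorname{Reg}_{t_j}(1\{s>t_j\})\le4\lceil\log_2(N+1)\rceil\,\varepsilon_j\quad\text{for all }j.$$

*(b) For every binary model and $n\ge2$, there is a score $\hat s$ learned from $n$ samples such that, for all $P\in\mathcal P$ and $t\in[0,1]$,*
$$\mathbb E\operatorname{Reg}_t(1\{\hat s>\lfloor nt\rfloor/n\})\le C\,\bar\varepsilon_n(t)\log n.$$

Stochastic thresholds extend the guarantee to nonlinear metrics. Following Singh and Khim (2022), a *confusion matrix measure* (CMM) is a function $M$ of the confusion matrix $C_f$ that does not decrease when errors are corrected.

**Corollary 4.** *Let $N\ge2$, and let $h_1,\dots,h_{N-1}$ be fixed classifiers with $\operatorname{Reg}_{j/N}(h_j)\le\varepsilon$. Let $s$ be the score of Theorem 3(a). For every CMM $M$ that is $L_M$-Lipschitz in the entrywise maximum norm, and every stochastic classifier $f$, some stochastic threshold $g$ of $s$ satisfies*
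$$M(C_g)\ge M(C_f)-L_M\big(4\lceil\log_2N\rceil\varepsilon+1/N\big).$$

### 4.2 Matching the Hardest Metric

If we only need to match the rate of the hardest metric, binary search can be improved.

**Theorem 5.** *For every binary model and $n\ge3$, there is a score $\hat s$ learned from $O(n\log n)$ samples with the following property. For each $t\in[0,1]$ there is a threshold $t'$, depending only on $t$ and $n$, such that for all $P\in\mathcal P$,*
$$\mathbb E\operatorname{Reg}_t(1\{\hat s>t'\})\le C\,\frac{\log n}{\log\log n}\,\sup_u\bar\varepsilon_n(u).$$

The next result gives the matching lower bound.

**Theorem 6.** *Let $d,n\ge1$ be integers and let $\varepsilon>0$ satisfy $(8d)^d\max\{\varepsilon,n\varepsilon^2\}\le1/8$. There are a finite binary model $\mathcal P$ on a finite domain and a set $T$ of $2^d$ metrics such that:*

1. *for every $t\in[0,1]$, one fixed classifier has $\operatorname{Reg}_t\le\varepsilon$ under every $P\in\mathcal P$;*
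2. *for every real score $\hat s$ learned from $n$ samples, there are $P\in\mathcal P$ and $t\in T$ with*
$$\mathbb E\inf_g\operatorname{Reg}_t(g)\ge d\varepsilon/32,$$
*where the infimum is over stochastic thresholds of $\hat s$.*

Taking $N=2^d$ shows that the factor $\log N$ in Theorem 3(a) has the right order. For $\varepsilon=n^{-\beta}$ with fixed $\beta\in(1/2,1]$, we may take $d\asymp\log n/\log\log n$, even when the learner has $O(n\log n)$ samples. Hence the factor in Theorem 5 also has the right order.

## 5 A Single Score for Three or More Classes

With three classes, decision boundaries are lines in a triangle, and they can cross. All results in this section are proven in Appendix C.

**Example 7.** Suppose that three decision boundaries pass through $\eta(x)$. Each metric is then indifferent between two labels at $x$, so all eight combinations of decisions have zero regret, and separately trained classifiers may use any of them. However, three lines cut the plane into at most seven regions. A planar score must therefore overrule some of these combinations. Doing so is costly if $\eta(x)$ is in fact displaced slightly in favor of the overruled classifier.

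### 5.1 Merging Classifiers into Class Probabilities

Our first step concerns a single point $x$, at which $N$ classifiers recommend labels $b_1,\dots,b_N$. We find a probability vector for which the cost of overruling any one recommendation is controlled by the weighted regret of all of them.

**Lemma 8.** *Fix cost matrices $A^1,\dots,A^N$, labels $b_j$, numbers $\varepsilon_j>0$, and a probability vector $w$ on $[N]$. Define*
$$V(z)=\|z\|_1+\sum_j\frac{w_j}{\varepsilon_j}\psi_{A^j}(b_j,z),\qquad z\in\mathbb R_+^K.$$
*There are $p\in\mathcal S_K$ and $\kappa_1,\dots,\kappa_N\ge0$ such that*
$$\sum_j\frac{w_j\kappa_j}{\varepsilon_j}\le2K\tag{1}$$
*and, for every $j$ and every label $a$ minimizing $\langle A^j_a,p\rangle$,*
$$\big|\langle A^j_a-A^j_{b_j},z\rangle\big|\le\kappa_jV(z)\quad\text{for all }z\in\mathbb R_+^K.\tag{2}$$

Where $\kappa_j$ is small, (2) shows that overruling classifier $j$ is cheap, and no labels are needed to confirm this. We use labels only where $\kappa_j$ is large. By (1) this happens rarely on average over $j$, so the resulting loss estimates have small variance. Balancing the two cases produces the cube root.

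**Theorem 9.** *Fix cost matrices $A^1,\dots,A^N$ and numbers $\varepsilon_j>0$.*

*(a) Let $h_1,\dots,h_N$ be possibly random classifiers with $\mathbb E\operatorname{Reg}_{A^j}(h_j)\le\varepsilon_j$. Without further data, they can be combined into $\hat\eta:\mathcal X\to\mathcal S_K$ with*
$$\mathbb E\operatorname{Reg}_{A^j}(\pi_{A^j}(\hat\eta))\le(4KN+1)\varepsilon_j\quad\text{for all }j.$$

*(b) Let $h_1,\dots,h_N$ be fixed classifiers, let $m\ge1$, and put $\gamma=\log(2N)/m$. There is a randomized procedure that uses the $A^j$, $h_j$, $\varepsilon_j$ and $m$ samples, and returns $\hat\eta:\mathcal X\to\mathcal S_K$ with the following property. For every $P$ under which $\operatorname{Reg}_{A^j}(h_j)\le\varepsilon_j$ for all $j$,*
$$\mathbb E\operatorname{Reg}_{A^j}(\pi_{A^j}(\hat\eta))\le10\max\big\{K\varepsilon_j,\ (K\varepsilon_j\gamma)^{1/3},\ \gamma\big\}\quad\text{for all }j.$$

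The bound for metric $j$ does not involve the other $\varepsilon_i$, so a hard metric does not impose its rate on an easy one. Applying part (b) to nearly minimax learners gives our main upper bound. Let $A'$ denote $A$ with each entry rounded down to a multiple of $1/n$.

**Corollary 10.** *For every $K$-class model and $n\ge2$, there is an estimate $\hat\eta$ learned from $O(K^3n\log n)$ samples such that, for every $P\in\mathcal P$ and every cost matrix $A$,*
$$\mathbb E\operatorname{Reg}_A(\pi_{A'}(\hat\eta))\le C\left(K^3\,\bar\varepsilon_n(A)+K\Big(\frac{\bar\varepsilon_n(A)}{n}\Big)^{1/3}\right).$$

### 5.2 A Matching Lower Bound

The lower bound places the conflict of Example 7 at every point of a $G\times G$ grid. The class probabilities are then displaced along one decision boundary, by too little for the learner to identify that boundary. Every other boundary meets it in at most one grid point, so the separate classifiers are barely affected. A single score must resolve every conflict, and it errs at order $G$ grid points of a typical boundary.

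The cost matrices below have zero diagonal, so correcting an error never increases the cost.

**Theorem 11.** *Fix $K\ge3$ and $k\ge1$. There are an integer $r$ and a constant $c>0$, depending only on $K$ and $k$, for which the following holds. Let $G,n\ge1$ be integers and let $\varepsilon>0$ satisfy $G^3\max\{\varepsilon,n\varepsilon^2\}\le1$. There are a finite model $\mathcal P$ on a finite domain and a set $\mathcal A$ of $N=2r^2G$ zero-diagonal cost matrices such that:*

1. *for every $A\in\mathcal A$, one fixed classifier has $\operatorname{Reg}_A\le\varepsilon$ under every $P\in\mathcal P$;*
2. *for every score $\hat s:\mathcal X\to\mathbb R^k$ learned from $n$ samples, there are $P\in\mathcal P$ and $A\in\mathcal A$ with*
$$\mathbb E\inf_g\operatorname{Reg}_A(g)\ge cG\varepsilon,$$
*where the infimum is over linear heads on $\hat s$.*

*In particular, for every $\varepsilon\in[1/n,n^{-1/2}]$, one can choose $G$ so that this lower bound is at least $(c/2)(\varepsilon/n)^{1/3}$.*

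For fixed $K$, the factor $N$ in Theorem 9(a) therefore has the right order. Applying Theorem 11 with a sample size of order $n\log n$ shows that the cube-root term in Corollary 10 is optimal up to logarithmic factors for $\varepsilon\in[1/n,n^{-1/2}]$.

The polynomial loss arises from asking each metric to keep its own rate. It disappears if the benchmark is the hardest of all cost matrices.

**Theorem 12.** *For every $K$-class model and $n\ge2$, there is an estimate $\hat\eta$ learned from $O(K^3n\log n)$ samples such that, for every $P\in\mathcal P$ and every cost matrix $A$,*
$$\mathbb E\operatorname{Reg}_A(\pi_{A'}(\hat\eta))\le CK^4\log n\sup_{B\in[0,1]^{K\times K}}\bar\varepsilon_n(B).$$

**Discussion.** Fix $K$, consider regrets of at least $1/n$, and allow a logarithmic factor in the sample size. Our upper bounds show that a polynomial advantage for separate training requires four conditions at once:

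- at least three classes (Theorem 3);
- polynomially many metrics (Theorem 9(a));
- a rate faster than $n^{-1/2}$ (Corollary 10);
- rates that differ between cost matrices (Theorem 12).

Theorem 11 shows that such an advantage can then occur, and Corollary 10 shows that its exponent cannot be larger.

## 6 Conclusions

For binary cost-sensitive classification, the population optimality of thresholding has a finite-sample counterpart in every model. One learned score matches each minimax rate of at least $1/n$ up to a logarithmic factor. The corresponding statement fails for three classes, where a rate $\varepsilon\in[1/n,n^{-1/2}]$ becomes $(\varepsilon/n)^{1/3}$ in the worst case, up to logarithms.

Our lower bounds use constructed models that depend on $n$ and $\varepsilon$. They do not show that the loss occurs in standard smoothness classes. Our upper bounds take the separate regret bounds as inputs, and we have not addressed computational cost. It remains open to close the $\log\log n$ gap between Theorems 3(b) and 6, to find the best logarithmic factors and dependence on $K$ in Section 5, and to obtain metric-by-metric guarantees for nonlinear CMMs.

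## A Auxiliary Results

The first lemma turns separate bounds in expectation into a simultaneous bound.

**Lemma 13.** *Let $\mathcal A$ be a set of $N$ cost matrices and let $n\ge2$. From $n\lceil5K\log(nN)\rceil$ samples one can learn classifiers $h_A$ such that, for every $P\in\mathcal P$, with probability at least $1-1/n$,*
$$\operatorname{Reg}_A(h_A)\le16K^2\bar\varepsilon_n(A)\quad\text{for all }A\in\mathcal A.$$

*Proof.* Split the data into $b=\lceil5K\log(nN)\rceil$ batches of size $n$. For each $A$, run a learner with worst-case expected regret at most $\bar\varepsilon_n(A)$ independently on each batch. Let $h_A$ be the plurality vote of the results.

Call a run bad if its regret exceeds $8K\bar\varepsilon_n(A)$. This has probability at most $1/(8K)$, so the number $B$ of bad runs satisfies $\mathbb E\,2^B\le e^{b/(8K)}$. Hence
$$\mathbb P\big(B\ge b/(2K)\big)\le e^{b/(8K)}2^{-b/(2K)}\le e^{-b/(5K)}\le\frac1{nN}.$$

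Suppose $B<b/(2K)$. At every $x$ the winning label has at least $b/K$ votes, and at least $b/(2K)$ of them come from good runs. Its pointwise regret is therefore at most $2K/b$ times the sum of the pointwise regrets of the good runs. Integrating gives $\operatorname{Reg}_A(h_A)\le16K^2\bar\varepsilon_n(A)$. A union bound over $\mathcal A$ finishes the proof. ∎

The second lemma finds a candidate regression function under which all the given classifiers would have small regret.

**Lemma 14.** *Suppose that fixed classifiers satisfy $\operatorname{Reg}_{A^j}(h_j)\le\varepsilon$ for $j\in[N]$, where $N\ge2$. From $m\ge(\log N)/\varepsilon$ samples one can compute a random function $p:\mathcal X\to\mathcal S_K$ such that, for an independent $X$,*
$$\mathbb E\,\psi_{A^j}(h_j(X),p(X))\le3\varepsilon\quad\text{for all }j.$$

*Proof.* For $i=1,\dots,m$, let $w_{ij}\propto\exp(\sum_{l<i}u_{lj})$ be a probability vector in $j$. Let $p_i(x)$ minimize $\sum_jw_{ij}\psi_{A^j}(h_j(x),z)$ over $z\in\mathcal S_K$, and put
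$$u_{ij}=\psi_{A^j}(h_j(X_i),p_i(X_i))\in[0,1].$$

Let $\Phi_i=\sum_j\exp(\sum_{l\le i}u_{lj})$. Since $e^u\le1+2u$ on $[0,1]$, and by the choice of $p_i$,
$$\log\frac{\Phi_i}{\Phi_{i-1}}\le2\sum_jw_{ij}u_{ij}\le2\sum_jw_{ij}\psi_{A^j}(h_j(X_i),\eta(X_i)).$$
The weights are independent of $X_i$, so the right side has expectation at most $2\varepsilon$. Thus
$$\mathbb E\sum_iu_{ij}\le\mathbb E\log\Phi_m\le\log N+2m\varepsilon\le3m\varepsilon.$$
Return $p_I$ with $I$ uniform on $[m]$. The claim follows because $p_i$ is independent of $X_i$. ∎

Here and in Theorem 9, the construction depends on each point only through the vector $(h_j(x))_j$, which takes finitely many values. The choices involved are therefore measurable.

Both lower bounds use the following standard fact. Let $P$ and $P_0$ have the same $X$-marginal and regression functions $\eta$ and $\eta^0$. Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ give
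$$\operatorname{TV}(P^n,P_0^n)^2\le\frac n2\,\mathbb E\sum_y\frac{(\eta_y(X)-\eta^0_y(X))^2}{\eta_y^0(X)},\tag{3}$$
with $0/0=0$. The expectations of a possibly randomized statistic with values in $[0,b]$ differ between $P^n$ and $P_0^n$ by at most $b\operatorname{TV}(P^n,P_0^n)$.

## B Proofs for Two Classes

### B.1 Upper Bounds

*Proof of Theorem 3.* (a) Put $j$ in group $i\in\mathbb Z$ if $2^i\le\varepsilon_j<2^{i+1}$. Build a binary search tree on the keys $t_j$ by inserting the groups in increasing order of $i$. Within a group, insert the keys in the breadth-first order of a balanced search tree for that group.

Count each key among its own ancestors. A key $u$ is an ancestor of $t_j$ exactly when $u$ was inserted first among the keys in the closed interval between $u$ and $t_j$. So the ancestors of $t_j$ in any one group lie on the search path for $t_j$ in that group's balanced tree. There are at most $D=\lceil\log_2(N+1)\rceil$ of them. If $j$ is in group $i$, no later group contains an ancestor of $t_j$, and therefore
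$$\sum_{l:\ t_l\text{ ancestor of }t_j}\varepsilon_l\le D\sum_{i'\le i}2^{i'+1}\le4D\varepsilon_j.\tag{4}$$

Given $x$, descend the tree, going right at $t_l$ if $h_l(x)=1$ and left otherwise. The descent ends in one of the $N+1$ open intervals into which the keys cut $\mathbb R$. Let $s(x)$ be a fixed point of that interval.

Let $t_l$ be the last ancestor of $t_j$ visited by the descent. If $s(x)>t_j$, then $t_j\le t_l<s(x)$, so $h_l(x)=1$ and $(t_j-\eta(x))_+\le(t_l-\eta(x))_+$. If $s(x)<t_j$, then $s(x)<t_l\le t_j$, so $h_l(x)=0$ and $(\eta(x)-t_j)_+\le(\eta(x)-t_l)_+$. In both cases, the pointwise regret of $1\{s>t_j\}$ is at most the sum of the pointwise regrets of the classifiers at the ancestors of $t_j$. Taking expectations and using (4) proves (a).

(b) Apply (a) to the keys $0,1/n,\dots,1$. For each key $u$, use a learner with worst-case expected regret at most $\bar\varepsilon_n(u)$, and train all the learners on the same sample. For $t'=\lfloor nt\rfloor/n$, we have $\operatorname{Reg}_t\le\operatorname{Reg}_{t'}+1/n$ and $\bar\varepsilon_n(t')\le2\bar\varepsilon_n(t)$. ∎

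*Proof of Corollary 4.* Put $\rho=4\lceil\log_2N\rceil\varepsilon$. Let $g_0\equiv1$, $g_N\equiv0$, and $g_j=1\{s>j/N\}$ for $0<j<N$. Then $\operatorname{Reg}_{j/N}(g_j)\le\rho$ for $0\le j\le N$.

Choose $j$ and a convex combination $g$ of $g_j$ and $g_{j+1}$ with $\mathbb Eg(X)=\mathbb Ef(X)$. Since $s$ takes at most one value in each interval cut out by the keys, $g$ is a stochastic threshold. With $t=j/N$,
$$\xi:=\mathrm{TP}_f-\mathrm{TP}_g=\mathbb E[(\eta-t)(f-g)]=\operatorname{Reg}_t(g)-\operatorname{Reg}_t(f)\le\rho+1/N.$$
The matrices $C_f$ and $C_g$ have the same row and column sums. Hence $C_f-C_g$ equals $\xi$ on the diagonal and $-\xi$ off it. If $\xi\le0$, monotonicity gives $M(C_g)\ge M(C_f)$. Otherwise the Lipschitz condition gives $M(C_g)\ge M(C_f)-L_M\xi$. ∎

*Proof of Theorem 5.* Let $q=1+\lceil\sqrt{\log n}\rceil$, let $d$ be the least integer with $q^d\ge n$, and put $\delta_i=q^{-i}$. Both $q$ and $d$ are $O(\log n/\log\log n)$.

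Apply Lemma 13 to the multiples of $\delta_d$ in $[0,1]$, of which there are at most $qn+1$. Its failure event contributes at most $1/n$ to the expected regret. Condition on an outcome in which the classifiers $h_u$ all have regret at most $\varepsilon=64\sup_u\bar\varepsilon_n(u)$. Using fresh data, obtain $p:\mathcal X\to[0,1]$ from Lemma 14. The total sample size is $O(n\log n)$. Set $h_u\equiv1$ for $u<0$ and $h_u\equiv0$ for $u>1$; these classifiers have zero pointwise regret.

**Construction of the score.** Fix $x$ and omit it from the notation. For $0\le i\le d$, let $a_i$ and $b_i$ be the multiples of $\delta_i$ with
$$\delta_i<p-a_i\le2\delta_i,\qquad\delta_i<b_i-p\le2\delta_i.$$
Say that $u$ *objects* if $h_u\ne1\{p>u\}$. Let $s$ be the first objecting point in the list $a_0,b_0,a_1,b_1,\dots,a_d,b_d$. If no point objects, let $s=p$.

**A pointwise bound.** Fix a multiple $t\in[0,1]$ of $\delta_d$, and define
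$$U=\bigcup_{i=0}^d\{u\in\delta_i\mathbb Z:|u-t|\le3\delta_i\}.$$
This set does not depend on $x$, and $|U|\le7(d+1)$. We claim that
$$\psi_t(1\{s>t\},\eta)\le2\sum_{u\in U}\psi_u(h_u,\eta)+6q\big(\psi_t(h_t,\eta)+\psi_t(h_t,p)\big)+6\delta_d.\tag{5}$$
The left side vanishes unless $s\le t<\eta$ or $\eta<t<s$. We treat the first case, as the second follows by reflection. Put $\Delta=\eta-t$.

If $p>t$, then $s=a_l$ for an objecting point $a_l$, and $a_l\le t<p$. So $a_l\in U$ and $h_{a_l}=0$, which gives $\psi_{a_l}(h_{a_l},\eta)\ge\Delta$.

If $p\le t$, let $i$ be the largest index in $\{0,\dots,d\}$ with $t-p\le\delta_i$. For every $l\le i$ we have $a_l<t<b_l$ and $a_l,b_l\in U$. There are three cases.

- Suppose $\Delta\ge6\delta_i$. If a point of index at most $i$ objects, then $s\le t$ forces $s=a_l$ for some $l\le i$, and again $\psi_{a_l}(h_{a_l},\eta)\ge\Delta$. Otherwise $h_{b_i}=0$, and $\psi_{b_i}(h_{b_i},\eta)\ge\Delta-3\delta_i\ge\Delta/2$.
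- Suppose $\Delta<6\delta_i$ and $i<d$. Then $t-p>\delta_{i+1}>\Delta/(6q)$. If $h_t=0$, then $\psi_t(h_t,\eta)=\Delta$. If $h_t=1$, then $\psi_t(h_t,p)=t-p>\Delta/(6q)$.
- Suppose $\Delta<6\delta_i$ and $i=d$. Then the last term of (5) suffices.

This proves (5). Taking expectations and using Lemma 14,
$$\mathbb E\operatorname{Reg}_t(1\{s>t\})\le14(d+1)\varepsilon+24q\varepsilon+6/n.$$
Rounding an arbitrary $t$ down to a multiple $t'$ of $\delta_d$ adds at most $1/n$. ∎

### B.2 Lower Bound

*Proof of Theorem 6.* Put $q=4d$, $\delta_0=(8d)^d\varepsilon/4\le1/32$, and $\delta_i=\delta_0q^{-i}$. For a sign string $v$ of length at most $d$, let
$$c_v=\tfrac12+\sum_{j\le|v|}v_j\delta_j.$$

**The model.** A *node of level* $i\in[d]$ is a string $v\in\{\pm1\}^{i-1}$. Each such node contributes two points $(v,\sigma)$, $\sigma=\pm1$, to the domain, each of mass $\varepsilon/(4\delta_{i-1})$. Their total mass is
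$$\sum_{i=1}^d\frac{2^iq^{i-1}}{(2q)^d}\le\frac2q<1.$$
Put the remaining mass on one extra point with $\eta=0$.

For $w\in\{\pm1\}^d$, define $P_w$ at a node $v$ of level $i$ by
$$\eta(v,\sigma)=\begin{cases}c_v+\sigma w_i\delta_{i-1}&\text{if $v$ is a prefix of $w$,}\\ c_v&\text{otherwise.}\end{cases}$$
All these values lie in $[1/4,3/4]$. Let $\mathcal P=\{P_w\}$ and $T=\{c_w\}$.

**The separate classifiers.** For a node $v$ of level $i$, let $I_v=(c_v-2\delta_i,c_v+2\delta_i)$. If two nodes of level $i$ first differ in position $j<i$, their centers are at distance at least
$$2\delta_j-2\sum_{l>j}\delta_l\ge\delta_j\ge4\delta_i.$$
So the intervals of each level are disjoint. Let $h_t$ predict $0$ at the extra point, and set
$$h_t(v,\sigma)=\begin{cases}1\{\sigma(t-c_v)>0\}&\text{if }t\in I_v,\\ 1\{c_v>t\}&\text{otherwise.}\end{cases}$$

Fix $w$ and $t$. A node $v$ that is not a prefix of $w$ contributes regret only if $t\in I_v$. It then contributes at most $2\cdot\frac{\varepsilon}{4\delta_{i-1}}\cdot2\delta_i=\varepsilon/(4d)$. There is at most one such node per level, so the total is at most $\varepsilon/4$.

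For $1\le i\le d+1$, let $v^i$ be the prefix of $w$ of length $i-1$, and put $J_i=(c_{v^i}-\delta_{i-1},c_{v^i}+\delta_{i-1})$. For $i\le d$ we have $J_{i+1}\subset I_{v^i}\subset J_i$, and $J_{i+1}$ is the open half of $I_{v^i}$ on side $w_i$. The node $v^i$ contributes no regret in either of the following cases.

- If $t\notin J_i$, both values $\eta(v^i,\sigma)$ lie weakly on the same side of $t$ as $c_{v^i}$, and $h_t=1\{c_{v^i}>t\}$ at both points.
- If $t\in J_{i+1}$, then $h_t(v^i,\sigma)=1\{\sigma=w_i\}$, and $\eta(v^i,\sigma)-t$ has sign $\sigma w_i$.

At most one $i$ has $t\in J_i\setminus J_{i+1}$. For that $i$, the point $t$ lies between the two values of $\eta$, so the node contributes at most $\frac{\varepsilon}{4\delta_{i-1}}\cdot2\delta_{i-1}=\varepsilon/2$. Thus $\operatorname{Reg}_t(h_t)\le\varepsilon$.

**A single score.** Define
$$F_w(s)=\#\{i\in[d]:s(v^i,w_i)\le s(v^i,-w_i)\}.$$
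Consider $P_w$ and $t=c_w$. The optimal labels at $(v^i,w_i)$ and $(v^i,-w_i)$ are $1$ and $0$, respectively. At both points, $|\eta-t|\ge\delta_{i-1}-2\delta_i\ge\delta_{i-1}/2$. If $i$ is counted by $F_w(s)$, the error probabilities of any stochastic threshold at these two points sum to at least $1$. Hence
$$\inf_g\operatorname{Reg}_{c_w}(g)\ge\frac\varepsilon8F_w(s).$$

For a fixed $s$ and a uniformly random $w$, each $i$ is counted with probability at least $1/2$. Let $P_0$ be the distribution with $\eta(v,\sigma)=c_v$ at every node. By averaging, some $w$ has $\mathbb E_{P_0}F_w(\hat s)\ge d/2$. By (3),
$$\operatorname{TV}(P_w^n,P_0^n)^2\le\frac n2\sum_{i=1}^d\frac{\varepsilon}{2\delta_{i-1}}\cdot\frac{16}3\delta_{i-1}^2\le2n\varepsilon\delta_0=\frac{n\varepsilon^2(8d)^d}2\le\frac1{16}.$$
Since $0\le F_w\le d$, we get $\mathbb E_{P_w}F_w(\hat s)\ge d/4$. The expected regret is therefore at least $d\varepsilon/32$. ∎

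## C Proofs for Three or More Classes

### C.1 Upper Bounds

*Proof of Lemma 8.* The function $V$ is continuous and positively homogeneous, and $V(z)\ge\|z\|_1$. So $B=\{z\in\mathbb R_+^K:V(z)\le1\}$ is compact and contains a positive multiple of each coordinate vector.

Choose $z_1,\dots,z_K\in B$ maximizing $|\det(z_1,\dots,z_K)|$. The maximum is positive. By Cramer's rule, every $z\in B$ is a linear combination of the $z_i$ with coefficients in $[-1,1]$. Define
$$p=\frac{\sum_iz_i}{\|\sum_iz_i\|_1},\qquad\kappa_j=2\sum_{i=1}^K\psi_{A^j}(b_j,z_i).$$
Then $\sum_jw_j\kappa_j/\varepsilon_j\le2\sum_iV(z_i)\le2K$, which is (1).

Let $a$ minimize $\langle A_a^j,p\rangle$, and put $g=A_a^j-A_{b_j}^j$. Then $\sum_i\langle g,z_i\rangle\le0$, and $-\langle g,z_i\rangle\le\psi_{A^j}(b_j,z_i)$ for each $i$. Therefore
$$\sum_i|\langle g,z_i\rangle|\le2\sum_i\big(-\langle g,z_i\rangle\big)_+\le\kappa_j.$$
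It follows that $|\langle g,z\rangle|\le\kappa_j$ on $B$, and homogeneity gives (2). ∎

*Proof of Theorem 9.* For a weight vector $w$ and a point $x$, apply Lemma 8 with $b_j=h_j(x)$. Call the results $p_w(x)$ and $\kappa_{wj}(x)$, and let $V_w(x)$ be the value of $V$ at $\eta(x)$. Let
$$g_{wj}(x)=A^j_a-A^j_{h_j(x)}\in[-1,1]^K,$$
where $a$ is the prediction of $\pi_{A^j}(p_w)$ at $x$. Then
$$\operatorname{Reg}_{A^j}(\pi_{A^j}(p_w))=\operatorname{Reg}_{A^j}(h_j)+\mathbb E\langle g_{wj}(X),\eta(X)\rangle.\tag{6}$$
Moreover, for each fixed $w$,
$$|\langle g_{wj}(x),\eta(x)\rangle|\le\kappa_{wj}(x)V_w(x),\qquad\mathbb EV_w(X)\le2.\tag{7}$$
The second bound follows from the regret assumption. In part (a), its expectation includes the randomness of the $h_j$.

(a) Take $w$ uniform and $\hat\eta=p_w$. By (1), $\kappa_{wj}(x)\le2KN\varepsilon_j$ for every $x$. Now (6) and (7) give the bound $\varepsilon_j+4KN\varepsilon_j$.

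(b) Put
$$\rho_j=\max\{K\varepsilon_j,(K\varepsilon_j\gamma)^{1/3},\gamma\},\qquad\lambda_j=\gamma/\rho_j.$$
These choices ensure that
$$\lambda_j\le1,\qquad\lambda_j\le\frac\gamma{K\varepsilon_j},\qquad\frac{\lambda_j^2}{\rho_j}\le\frac\gamma{K\varepsilon_j}.\tag{8}$$

**The procedure.** For $i=1,\dots,m$:

1. Form the probability vector $w_{ij}\propto\exp(\lambda_j\sum_{l<i}u_{lj})$. Write $p_i,\kappa_{ij},g_{ij},V_i$ for the corresponding functions.
2. Using the sample $(X_i,Y_i)$, set
$$u_{ij}=\big(g_{ij}(X_i)\big)_{Y_i}\,1\{\kappa_{ij}(X_i)>\rho_j\}\in[-1,1].$$

Return $\hat\eta=p_I$, with $I$ uniform on $[m]$. The functions $V_i$ appear only in the analysis.

**Points where $\kappa_{ij}$ is small.** The vector $w_i$ depends only on earlier samples. Split the expectation in (6) according to whether $\kappa_{ij}(X)\le\rho_j$. By (7), the part where this holds is at most $2\rho_j$. The other part is the conditional mean of $u_{ij}$ given the earlier samples. Averaging over $i$ gives
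$$\mathbb E\operatorname{Reg}_{A^j}(\pi_{A^j}(\hat\eta))\le\varepsilon_j+2\rho_j+\frac1m\mathbb E\sum_{i=1}^mu_{ij}.\tag{9}$$

**Points where $\kappa_{ij}$ is large.** Let $\Phi_i=\sum_j\exp(\lambda_j\sum_{l\le i}u_{lj})$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\log\frac{\Phi_i}{\Phi_{i-1}}\le\sum_jw_{ij}\big(\lambda_ju_{ij}+\lambda_j^2u_{ij}^2\big).$$
Condition on the earlier samples and on $X_i$. By (7), the mean of $u_{ij}$ is at most $\kappa_{ij}(X_i)V_i(X_i)$. Also,
$$u_{ij}^2\le1\{\kappa_{ij}(X_i)>\rho_j\}\le\kappa_{ij}(X_i)/\rho_j.$$
By (8) and then (1), the conditional mean of $\log(\Phi_i/\Phi_{i-1})$ is at most
$$\frac\gamma K\big(V_i(X_i)+1\big)\sum_j\frac{w_{ij}\kappa_{ij}(X_i)}{\varepsilon_j}\le2\gamma\big(V_i(X_i)+1\big).$$
By (7), its unconditional mean is at most $6\gamma$. Hence, for every $j$,
$$\lambda_j\,\mathbb E\sum_iu_{ij}\le\mathbb E\log\Phi_m\le\log N+6\gamma m\le7\gamma m.$$
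The last term of (9) is thus at most $7\rho_j$, and the total is at most $\varepsilon_j+9\rho_j\le10\rho_j$. ∎

*Proof of Corollary 10.* Apply Lemma 13 to the $N=(n+1)^{K^2}$ cost matrices $A^j$ whose entries are multiples of $1/n$. Then apply Theorem 9(b) with $\varepsilon_j=16K^2\bar\varepsilon_n(A^j)$ and $m=\lceil n\log(2N)\rceil$ fresh samples, so that $\gamma\le1/n$. The total sample size is $O(K^3n\log n)$.

The failure event of Lemma 13 contributes at most $1/n$ to the expected regret. This proves the claim for each $A^j$. For a general $A$, use $\operatorname{Reg}_A\le\operatorname{Reg}_{A'}+2/n$ and $\bar\varepsilon_n(A')\le3\bar\varepsilon_n(A)$. ∎

*Proof of Theorem 12.* Apply Lemma 13 to all cost matrices whose entries are multiples of $1/(2n)$. Condition on an outcome in which each resulting classifier $h_B$ has regret at most $\varepsilon=16K^2\sup_B\bar\varepsilon_n(B)$. Let $\hat\eta$ be the function given by Lemma 14 on fresh data. The total sample size is $O(K^3n\log n)$.

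Fix labels $a\ne b$ and $\tau\in\{1/n,2/n,\dots,1\}$, and put $g=A'_a-A'_b$. Let $B$ have first row $A'_a/2$ and all other rows equal to $(A'_b+\tau\mathbf 1)/2$. This matrix belongs to the grid. Consider the event
$$\langle g,\hat\eta(X)\rangle\le0\quad\text{and}\quad\langle g,\eta(X)\rangle\ge2\tau.$$
On this event, if $h_B(X)=1$ then $\psi_B(h_B(X),\eta(X))\ge\tau/2$, and otherwise $\psi_B(h_B(X),\hat\eta(X))\ge\tau/2$. The sum of these two quantities has expectation at most $4\varepsilon$, so the event has probability at most $8\varepsilon/\tau$.

Let $R\in[0,1]$ be the pointwise $A'$-regret of $\pi_{A'}(\hat\eta)$ at $X$. If $R\ge2\tau$, the event above occurs with $a$ the predicted label and $b$ an optimal label. So $\mathbb P(R\ge2\tau)\le8K^2\varepsilon/\tau$, and
$$\mathbb ER\le\frac2n+\frac2n\sum_{i=1}^n\mathbb P(R\ge2i/n)\le\frac2n+16K^2\varepsilon(1+\log n).$$
Rounding $A$ and the failure event of Lemma 13 together add at most $3/n$. ∎

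### C.2 Lower Bound

*Proof of Theorem 11.* Choose $r$ so that $(K^2r+1)^k\le2^{r-1}$, and put
$$D=\frac{\varepsilon G^2}{32r^2}\le\frac1{32r^2G}.$$

**The model.** Let $X=(a,b,\sigma)$ be uniform on $[G]^2\times\{\pm1\}^r$. For $\ell=(j,i)\in[r]\times[2rG]$, call
$$\{(a,b)\in[G]^2:ra+jb=i\}$$
the *line* $\ell$. There are $N=2r^2G$ lines, some possibly empty. Each contains at most $G$ grid points, and two lines with different indices share at most one. Each grid point lies on exactly one line for every $j\in[r]$.

Define a reference distribution $P_0$ by
$$\eta^0_1=\frac{G+a}{16G},\qquad\eta^0_3=\frac b{16G},\qquad\eta^0_2=1-\eta^0_1-\eta^0_3,$$
with probability zero for any further classes. For $\ell=(j,i)$, obtain $P_\ell$ from $P_0$ by adding $\sigma_jD$ to $\eta_1$ and subtracting it from $\eta_2$ whenever $(a,b)\in\ell$. Let $\mathcal P=\{P_\ell\}$.

**The cost matrices.** For $\ell=(j,i)$, put $\theta=(rG+i)/(16rG)\le3/16$. Let $A^\ell$ have zero diagonal, and let the first three entries of its first two rows be
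$$(0,\ \theta,\ \theta)\qquad\text{and}\qquad(1-\theta,\ 0,\ j/r).$$
Set all its other off-diagonal entries to $1$.

Under every distribution above, labels $1$ and $2$ have conditional cost at most $1/4$, and all other labels have conditional cost at least $15/16$. The choice between labels $1$ and $2$ is governed by
$$\langle A^\ell_2-A^\ell_1,\eta\rangle=\eta_1+\frac jr\eta_3-\theta=\frac{ra+jb-i}{16rG}+(\eta_1-\eta_1^0).\tag{10}$$

**The separate classifiers.** Let $h_\ell$ predict $1$ if $ra+jb>i$ and $2$ if $ra+jb<i$. On the line $\ell$, let it predict $1$ if $\sigma_j=1$ and $2$ otherwise.

Since $D<1/(16rG)$, equation (10) shows that $h_\ell$ is optimal off its own line under every distribution in $\mathcal P$. Under $P_\ell$ it is also optimal on the line. Under $P_{\ell'}$ with $\ell'\ne\ell$, the quantity (10) vanishes on $\ell\setminus\ell'$. So $h_\ell$ can incur regret only over a common grid point of $\ell$ and $\ell'$. That set has mass at most $G^{-2}$, and the pointwise regret there is at most $D$. Hence $\operatorname{Reg}_{A^\ell}(h_\ell)\le D/G^2\le\varepsilon$, which proves the first claim.

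**A single score must disagree with them.** For a score $s$, define
$$e_\ell(s)=\inf_g\mathbb P\big((a,b)\in\ell,\ g(X)\ne h_\ell(X)\big)\in[0,1/G],$$
where $g$ ranges over linear heads on $s$. For fixed affine functions, this probability is affine in the tie-breaking probabilities. Since the domain is finite, the infimum is attained by a head $g_\ell$ with deterministic tie-breaking. Fix such a head for each $\ell$. We claim that
$$\sum_\ell e_\ell(s)\ge\frac12.\tag{11}$$

First, $H$ affine functions on $\mathbb R^k$ produce at most $(2H+1)^k$ sign vectors in $\{-,0,+\}^H$. Indeed, adding a hyperplane splits a cell into at most three pieces, and only if the hyperplane meets that cell. The maximal number therefore satisfies $f(H,k)\le f(H-1,k)+2f(H-1,k-1)$ with $f(0,k)=f(H,0)=1$, and the bound follows by induction.

Now fix a grid point and consider the $r$ lines through it. The predictions of their heads are determined by the signs of at most $K^2r/2$ affine functions of the score, namely the pairwise differences within each head. These heads therefore produce at most $(K^2r+1)^k\le2^{r-1}$ prediction vectors. The corresponding classifiers $h_\ell$ produce $2^r$ distinct vectors as $\sigma$ varies. So, for at least half of the $\sigma$, some head disagrees with its classifier. Averaging over grid points proves (11).

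**The sample cannot locate the perturbed line.** By (11), some $\ell$ satisfies
$$\mathbb E_{P_0}e_\ell(\hat s)\ge\frac1{2N}=\frac1{4r^2G}.$$
The line $\ell$ has mass at most $1/G$, and $1/\eta^0_1+1/\eta^0_2\le18$. By (3),
$$\operatorname{TV}(P_\ell^n,P_0^n)\le3D\sqrt{n/G}=\frac{3\sqrt{n\varepsilon^2G^3}}{32r^2}\le\frac1{8r^2}.$$
Since $0\le e_\ell\le1/G$, it follows that $\mathbb E_{P_\ell}e_\ell(\hat s)\ge1/(8r^2G)$.

Under $P_\ell$, every prediction on the line $\ell$ that differs from $h_\ell$ has pointwise $A^\ell$-regret at least $D$. Therefore
$$\mathbb E_{P_\ell}\inf_g\operatorname{Reg}_{A^\ell}(g)\ge\frac D{8r^2G}=\frac{G\varepsilon}{256r^4}.$$
This proves the second claim with $c=1/(256r^4)$.

Finally, let $\varepsilon\in[1/n,n^{-1/2}]$, so that $\varepsilon\le n\varepsilon^2\le1$. The choice $G=\lfloor(n\varepsilon^2)^{-1/3}\rfloor$ is then admissible, and it satisfies $G\varepsilon\ge\frac12(\varepsilon/n)^{1/3}$. ∎
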